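\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gauss}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Functional Horseshoe Priors for Shrinkage Towards Arbitrary Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional horseshoe (fHS) prior shrinks a regression function towards a linear subspace through its distance to that subspace. We ask whether the distance suffices when the null set is not linear, in Gaussian regression with known variance. For the cone of monotone sequences it does not. Among priors on $\R^n$ whose density is a function of the distance to the cone, the best posterior contraction rate over monotone functions of bounded range is $n^{-1/4}$, whereas the minimax rate is $n^{-1/3}$. We give an extension of the fHS prior that uses the nearest point as well as the distance. It is defined for every closed set and coincides with the original prior for subspaces. When its shrinkage hyperparameter is exponentially small, the posterior satisfies a finite-sample oracle inequality. In it, the dimension of the subspace is replaced by a local dimension that also bounds the risk of least squares. The constants do not depend on the set, and no convexity, smoothness, compactness or entropy condition is imposed. For the monotone cone the new prior attains $n^{-1/3}$.
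\end{abstract}

\section{Introduction}

The horseshoe prior (Carvalho et al., 2010) and its relatives shrink individual coefficients towards zero. Shin et al.\ (2020) moved the shrinkage from the coefficients to the shape of a function. Their functional horseshoe (fHS) prior is designed for the regression model
\begin{equation}\label{eq:model}
Y=F+\varepsilon,\qquad \varepsilon\sim\Gauss(0,\sigma^2\I_n),
\end{equation}
with $F$ expanded in $k$ basis functions. Given a null subspace $M$ of dimension $d_0$, the conditional prior density is proportional to
\begin{equation}\label{eq:orig}
\tau^{-(k-d_0)}\exp\{-\mathrm{dist}^2(F,M)/(2\sigma^2\tau^2)\},
\end{equation}
and $\omega=1/(1+\tau^2)$ has a $\mathrm{Beta}(a,b)$ prior with $b$ exponentially small. If the truth lies in $M$, the posterior contracts at the parametric rate, so that the unused basis functions cost nothing.

Many null hypotheses about shape are not linear. Examples include monotonicity, convexity, low rank and nonlinear dose--response laws. Since \eqref{eq:orig} involves $F$ only through a distance, Shin et al.\ (2020) suggest in their conclusion that a distance to the null space is all the method requires. This raises two questions. Can a prior that sees only the distance exploit a nonlinear null set? If not, does some other extension of \eqref{eq:orig} work for every null set?

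Several lines of work come near these questions. Wiemann and Kneib (2021) add a smoothing component to subspace shrinkage, and Duda and Wheeler (2024) treat nonlinear parametric families by linearization. Distance kernels are used to relax constraints by Duan et al.\ (2020) and Presman and Xu (2023). Xu et al.\ (2024) and Duan et al.\ (2026) build priors by projecting a latent variable. One may also project an unconstrained posterior (Lin and Dunson, 2014; Chakraborty and Ghosal, 2021; Everink et al., 2022). This gives good rates, but in general the result is not the posterior of a data-free prior, and it supplies no marginal likelihood from which to learn $\omega$. For ordinary posteriors, the closest general oracle inequalities are those of Gao et al.\ (2020), for unions of linear models, and Han (2021), for nested models that satisfy local entropy and prior mass conditions. Priors on nets (Ghosal et al., 2000) also require entropy bounds.

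In this article we answer both questions for known $\sigma$. Our main result is an explicit extension of the fHS prior to every closed set $M$, together with an oracle inequality whose constants are free of $M$ and $k$. The bound is pointwise, so it improves wherever $M$ is locally simple, as at a monotone function with few jumps. To our knowledge, no prior was previously known to have such a guarantee on every closed set, or even on every convex set. We also show that a change of construction is necessary. For the monotone cone we determine the exact order of the best contraction rate available to priors that depend only on the distance, and it is polynomially slower than the rate of the new prior. All proofs are in the supplementary material at the end of the article.

\section{Preliminaries}

Let $\Phi$ be an $n\times k$ basis matrix of rank $k$, let $\mathrm Q_\Phi$ be the projection on its column space, and let the columns of $U$ be an orthonormal basis of that space. The case $k=n$ is allowed. For a true mean $F_0$ and a candidate $F=\Phi\beta$, put $X=U^\T Y/\sigma$, $\theta=U^\T F/\sigma$ and $\theta_0=U^\T F_0/\sigma$. Then \eqref{eq:model} reduces to $X=\theta_0+\xi$ with $\xi\sim\Gauss(0,\I_k)$, and the empirical $L_2$ error is
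\begin{equation}\label{eq:loss}
n^{-1}\|F-F_0\|^2=\sigma^2n^{-1}\|\theta-\theta_0\|^2+n^{-1}\|(\I-\mathrm Q_\Phi)F_0\|^2 .
\end{equation}
We state all results for $\theta$. A null class that is not contained in the column space is replaced by the closure of its projection, and the last term of \eqref{eq:loss} accounts for the difference.

The null set $M\subset\R^k$ is nonempty and closed. We write $d(x)$ for the distance from $x$ to $M$ and $Px$ for a Borel choice of nearest point. The nearest point is unique for almost every $x$. Throughout, $Z\sim\Gauss(0,\I_k)$ is independent of everything else, $\E$ is expectation over $Z$, and $\E_0$ and $P_0$ refer to the data. The positive constants $c$ and $C$ may change between occurrences. They are universal unless stated otherwise.

For $\mu\in M$, define the {\it local dimension}
\begin{equation}\label{eq:D}
D(\mu)=\E\Big[\|Z\|^2-\tfrac18d^2(\mu+\sqrt8Z)\Big]
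=\tfrac18\,\E\sup_{t\in M-\mu}\big\{4\sqrt2\ip tZ-\|t\|^2\big\}.
\end{equation}
This is the null mean of the likelihood ratio statistic for testing $\mu$ against $M$ at noise variance $8$. It is a Gaussian version of the offset complexity of Liang et al.\ (2015). It lies in $[0,k]$, and it equals $d_0$ for a subspace of dimension $d_0$. Finally, let
\[
\hat t(z)=P(\mu+z)-\mu,\qquad G(z)=\tfrac12\{\|z\|^2-d^2(\mu+z)\}=\ip{\hat t(z)}z-\tfrac12\|\hat t(z)\|^2\ge0 .
\]
The risk of least squares over $M$ at $\mu$ is $\E\|\hat t(Z)\|^2$. It is at most $4.5D(\mu)$; see \eqref{eq:ls}.

\section{The functional horseshoe prior for a closed set}

Define a measure on $M$ by
\begin{equation}\label{eq:Lambda}
\Lambda(A)=(2\pi)^{-k/2}\int_{\R^k}\mathbf 1\{Px\in A\}\,e^{-d^2(x)/2}\,dx .
\end{equation}
That is, we take the kernel in \eqref{eq:orig} at $\tau=1$ and move each point to its nearest point in $M$. The fHS prior for $M$ is the hierarchy
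\begin{equation}\label{eq:prior}
\theta\mid p,\omega\sim\Gauss(p,\tau^2\I_k),\qquad p\sim\Lambda,\qquad \omega=\frac1{1+\tau^2}\sim\mathrm{Beta}(a,b).
\end{equation}
When $M$ is a subspace, $\Lambda$ is a multiple of Lebesgue measure on $M$, and integrating out $p$ returns exactly \eqref{eq:orig}.

The measure $\Lambda$ is familiar in other settings. When finite, its normalization is the law of the maximum likelihood estimator under the normalized maximum likelihood distribution, the canonical prior of Barron et al.\ (1998). Its total mass is, up to scaling, the Wills functional of $M$ (Vitale, 1996; Mourtada, 2023). Our concern is the posterior that it produces. Although $\Lambda$ may be infinite, this posterior always exists.

\begin{lemma}\label{lem:post}
Let $m_\omega(X)=\omega^{k/2}\int e^{-\omega\|X-p\|^2/2}\Lambda(dp)$. Then $0<m_\omega(X)\le2^{k/2}$ for all $X$ and $\omega\in(0,1]$. For all $a,b>0$ the posterior under \eqref{eq:prior} is proper, $\pi(\omega\mid X)\propto\omega^{a-1}(1-\omega)^{b-1}m_\omega(X)$, and
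\begin{equation}\label{eq:cond}
\theta\mid p,\omega,X\sim\Gauss\big((1-\omega)X+\omega p,\ (1-\omega)\I_k\big).
\end{equation}
\end{lemma}

Thus $\omega$ keeps its meaning as the weight given to a fit from the null model. The posterior density of $\omega$ and the latent point $x$ in \eqref{eq:Lambda} can be evaluated, up to a constant, with one projection. The analysis rests on the following bounds.

\begin{lemma}[Bounds on normalizing constants]\label{lem:key}
Let $\mu\in M$, and let $\varphi$ be continuous with at most quadratic growth. Then
\[
\E\{G(Z)+\varphi(\hat t(Z))\}\ \le\ \log\int e^{\varphi(p-\mu)}\Lambda(dp)\ \le\ \E\sup_{t\in M-\mu}\{\ip tZ+\varphi(t)\}.
\]
\end{lemma}

For $\varphi=0$, the upper bound is the inequality between the Wills functional and the Gaussian width (Tsirelson, 1985; McMullen, 1991; Vitale, 1996). The weighted form follows from the Gaussian transportation inequality. We apply it with a log-likelihood as $\varphi$. It then says that integrating a likelihood against $\Lambda$ costs no more than maximizing it over $M$ after adding a second copy of the noise. The two bounds take the place of the usual prior mass and testing conditions.

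\subsection{Posterior concentration rate}

We first consider $\Lambda$ by itself, which is the case $\omega=1$. Write $\Lambda(\cdot\mid X)$ for the corresponding posterior.

\begin{theorem}\label{thm:null}
For every nonempty closed $M\subset\R^k$ and every $\theta_0\in M$,
\[
\E_0\int\|p-\theta_0\|^2\Lambda(dp\mid X)\ \le\ 4\,\E_0\log\int e^{\|p-\theta_0\|^2/4}\Lambda(dp\mid X)\ \le\ 17D(\theta_0).
\]
If $M$ is convex, $17$ can be replaced by $8$.
\end{theorem}

For a subspace the left side equals $2d_0$, so the universal constants cannot be reduced below $2$. To state the main result, define for any $\theta_0\in\R^k$ the oracle error
\[
\rho(\theta_0)=1+\inf_{\mu\in M}\{\|\theta_0-\mu\|^2+D(\mu)\}.
\]

\begin{theorem}\label{thm:main}
Let $M\subset\R^k$ be nonempty and closed. Consider the prior \eqref{eq:prior} with $0<a\le1$ and $0<b\le e^{-k}$, and put $L=\log(1/b)$. There is a constant $C$, depending only on $a$, such that for all $\theta_0\in\R^k$ and $x\ge0$,
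\[
\E_0\,\Pi\Big[\|\theta-\theta_0\|^2>C\big(\min\{\rho(\theta_0),L\}+x\big)\ \Big|\ X\Big]\le Ce^{-x}.
\]
\end{theorem}

Integrating over $x$ shows that the expected posterior squared error, and hence the risk of the posterior mean, is at most a constant times $\min\{\rho(\theta_0),L\}$. On or near $M$ the posterior pays only for the local dimension and the distance to $M$. With $b=e^{-k}$ it never pays more than a constant times $k$, the risk of the unshrunk fit. In particular, if $k\asymp n^{1/(2\alpha+1)}$ and the last term of \eqref{eq:loss} is $O(k^{-2\alpha})$, the contraction rate is at least as fast as $n^{-\alpha/(2\alpha+1)}$, however badly $M$ was chosen. No separation between the truth and $M$ is assumed. The choice $b=n^{-k/2}$ of Shin et al.\ (2020) is covered for $n\ge8$, with $L=(k/2)\log n$.

\subsection{Model selection procedure and its consistency}

As in the linear case, we select the null model when $E(\omega\mid X)>1/2$.

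\begin{theorem}\label{thm:select}
Under the conditions of Theorem \ref{thm:main}, there are constants $c$ and $C$, depending only on $a$, such that
\begin{align*}
P_0\{E(\omega\mid X)\le1/2\}&\le Ce^{-cL} &&\text{if }\rho(\theta_0)\le cL,\\
P_0\{E(\omega\mid X)>1/2\}&\le e^{-L} &&\text{if }d^2(\theta_0)\ge CL.
\end{align*}
\end{theorem}

The rule is therefore consistent as $L\to\infty$, both at null points with $D(\theta_0)=o(L)$ and at alternatives whose squared distance from $M$ is at least $CL$.

\section{Examples}

The quantities commonly used to bound the risk of constrained least squares also bound $D$. They are the statistical dimension of a tangent cone (Amelunxen et al., 2014; Bellec, 2018), the degrees of freedom (Meyer and Woodroofe, 2000), and a fixed point of the local Gaussian width (Chatterjee, 2014).

\begin{proposition}\label{prop:D}
Let $\mu\in M$.
\begin{enumerate}
\item[(i)] If $M-\mu$ lies in a cone $K$, then $D(\mu)\le\E\{\sup_{t\in K,\|t\|\le1}\ip tZ\}^2$.
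\item[(ii)] If $M$ is convex, then $D(\mu)\le2\E G(Z)\le2\E\ip{\hat t(Z)}Z$.
\item[(iii)] If $\bar r\ge1$ and $\E\sup_{t\in M-\mu,\|t\|\le r}\ip tZ\le\bar rr$ for all $r\ge\bar r$, then $D(\mu)\le C\bar r^2$.
\end{enumerate}
\end{proposition}

Any rate for least squares obtained by one of these routes thus becomes a posterior contraction rate under \eqref{eq:prior}. Part (i) and standard Gaussian bounds give $D\le Cs\log(ek/s)$ for $s$-sparse vectors, and $D\le Cr(k_1+k_2)$ for $k_1\times k_2$ matrices of rank at most $r$. For a nonlinear parametric family, suppose that $M$ is the image of a subset of $\R^{d_0}$ under a bi-Lipschitz map whose two constants have ratio $\varrho\ge1$. Then (iii) and Dudley's entropy bound give $D\le Cd_0\log(e\varrho)$.

For the monotone cone $M=\{\theta_1\le\dots\le\theta_k\}$ the prior is explicit. Describe $p\in M$ by its distinct values $y_1<\dots<y_j$ and their multiplicities $n_1,\dots,n_j$. For $1\le j\le k$, let
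\begin{equation}\label{eq:curv}
\Lambda_j(A)=\sum_{n_1+\dots+n_j=k}(n_1\cdots n_j)^{-1/2}\int_{y_1<\dots<y_j}\mathbf 1\{p\in A\}\,dy ,
\end{equation}
where all $n_l\ge1$. These are the curvature measures of the cone. A closely related formula appears in Gao and Vitale (2001).

\begin{proposition}\label{prop:iso}
For the monotone cone, $\Lambda=\sum_{j=1}^k(2\pi)^{-j/2}\Lambda_j$. If $\mu\in M$ takes $m$ distinct values and $\mu_k-\mu_1\le V$, then
\[
D(\mu)\le C\min\big\{m\log(ek/m),\ (V^2k)^{1/3}+\log(ek)\big\}.
\]
\end{proposition}

By Theorem \ref{thm:main}, the posterior attains both of the known bounds for isotonic least squares (Zhang, 2002; Bellec, 2018). It needs no knowledge of $m$ or $V$ and loses no logarithmic factor.

\section{A comparison to priors based only on the distance}

In this section $M$ is the monotone cone and $M_V=\{\theta\in M:\theta_k-\theta_1\le V\}$. A {\it distance prior} is a measure $\pi_h(d\theta)=h(d(\theta))\,d\theta$, with $h\ge0$ measurable, whose posterior $\Pi_h(\cdot\mid X)$ is proper. The function $h$ may depend on $k$ and $V$, and it need not be monotone. The class contains the flat prior on $M$. It also contains every version of \eqref{eq:orig} that has a proper posterior, whatever the normalizing factor and the hyperprior on $\tau$.

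\begin{theorem}\label{thm:dist}
Let $k$ exceed a universal constant, let $0\le V\le k$, and put
\[
N_*=(Vk)^{1/2}+k^{1/3}(\log k)^{2/3}.
\]
\begin{enumerate}
\item[(i)] There is a $\theta_0\in M_V$ such that every distance prior satisfies
\[
\E_0\,\Pi_h\{\|\theta-\theta_0\|^2\le cN_*\mid X\}\le e^{-cN_*}.
\]
\item[(ii)] For $h(r)=e^{-r^2/(2\tau^2)}$ with $\tau^2=N_*/(4k)$,
\[
\sup_{\theta_0\in M_V}\E_0\int\|\theta-\theta_0\|^2\,\Pi_h(d\theta\mid X)\le CN_* .
\]
\end{enumerate}
\end{theorem}

Take $k=n$ and $V=1$. In the empirical $L_2$ norm, the best distance prior contracts at rate $n^{-1/4}$, while \eqref{eq:prior} contracts at the minimax rate $n^{-1/3}$. At a constant function the best squared radius for $\theta$ under a distance prior has order $n^{1/3}(\log n)^{2/3}$, while under \eqref{eq:prior} it is $O(\log n)$.

The reason is that $\tau$ has two effects in \eqref{eq:orig} once $M$ is nonlinear. It sets the squared distance from $M$ at roughly $k\tau^2$, which calls for a small $\tau$. It also gives $P\theta$ a prior proportional to $\sum_j(2\pi\tau^2)^{-j/2}\Lambda_j$, so a small $\tau$ favors functions with many jumps. A related effect of truncated normal priors is described by Zhou et al.\ (2024). A subspace has only one face, so the second effect is absent in the original setting. The prior \eqref{eq:prior} fixes the weights of the faces at the noise level and lets $\tau$ control only the departure from $M$.

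\section{Conclusion}

The distance to a null set is not enough for optimal shrinkage, but the distance together with the nearest point yields an fHS prior with an oracle inequality on every closed set. Our results have several limits. They assume Gaussian errors with known variance. The benchmark $D$ is tied to least squares, which is not minimax on every convex set (Chatterjee, 2014), so we do not claim minimax rates for all $M$. Theorem \ref{thm:dist}(i) concerns the posterior distribution and gives no lower bound for the risk of its mean. Finally, projection on a nonconvex set can be expensive, and we have not studied the mixing of samplers for \eqref{eq:prior}.

\appendix
\section*{Supplementary Material}

Section A contains the proofs for general sets, and Section B those for the monotone cone.

\section{Proofs for general null sets}

Besides Gaussian concentration for Lipschitz functions, we use two published inequalities. The first is the dual form of the transportation inequality of Talagrand (1996), due to Bobkov and G\"otze (1999). If $f$ and $g$ are measurable, $f(Z)$ is integrable, and $g(z)\le f(z')+\|z-z'\|^2/2$ for all $z,z'$, then $\E e^{g(Z)}\le e^{\E f(Z)}$. Since $\ip t{z-z'}-\|t\|^2/2\le\|z-z'\|^2/2$, it follows that for any $T\subset\R^k$ containing $0$ and any real function $\varphi$ on $T$,
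\begin{equation}\label{eq:T}
\E\exp\sup_{t\in T}\{\ip tZ-\tfrac12\|t\|^2+\varphi(t)\}\le\exp\E\sup_{t\in T}\{\ip tZ+\varphi(t)\}.
\end{equation}
The second is $\Pr(\|Z\|^2>k+2\sqrt{kx}+2x)\le e^{-x}$ (Laurent and Massart, 2000), which gives
\begin{equation}\label{eq:chi}
\Pr(\|Z\|^2>1.1k+12x)\le e^{-x}.
\end{equation}

For $\mu\in M$, let $\Psi(z)=\sup_{t\in M-\mu}\{4\sqrt2\ip tz-\|t\|^2\}\ge0$. Then $\E\Psi(Z)=8D(\mu)$, and
\begin{equation}\label{eq:off}
\ip tz\le0.177\{\Psi(z)+\|t\|^2\},\qquad t\in M-\mu .
\end{equation}
Since $G\ge0$, we have $\|\hat t\|^2\le2\ip{\hat t}z\le0.354(\Psi+\|\hat t\|^2)$. Hence
\begin{equation}\label{eq:ls}
\E\|\hat t(Z)\|^2\le4.5D(\mu).
\end{equation}
If $M$ is convex, the projection inequality $\ip{\hat t}{z-\hat t}\ge0$ gives
\begin{equation}\label{eq:cvx}
G(z)\ge\|\hat t(z)\|^2/2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:post}]
For $\omega\le1$ we have $\omega\|X-Px\|^2+\|x-Px\|^2\ge\omega\|X-x\|^2/2$. Therefore
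\[
0<m_\omega(X)\le(\omega/2\pi)^{k/2}\int e^{-\omega\|X-x\|^2/4}dx=2^{k/2}.
\]
Given $(p,\omega)$, the law of $X$ is $\Gauss(p,\I_k/\omega)$. This yields propriety and the density of $\omega$, and \eqref{eq:cond} follows from normal conjugacy.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Substituting $x=\mu+z$ in \eqref{eq:Lambda} gives
\[
\int e^{\varphi(p-\mu)}\Lambda(dp)=\E\exp\{G(Z)+\varphi(\hat t(Z))\}.
\]
The lower bound is Jensen's inequality. The exponent is the value of $\ip tZ-\|t\|^2/2+\varphi(t)$ at the point $\hat t(Z)$ of $M-\mu$, so the upper bound follows from \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
The first inequality is Jensen's. Take $\mu=\theta_0$ and $t=p-\theta_0$. The likelihood is proportional to $e^{\ell(t)}$, with $\ell(t)=\ip t\xi-\|t\|^2/2$. Since $Z+\xi$ has the law of $\sqrt2Z$, Lemma \ref{lem:key} gives
\begin{align*}
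\E_0\log\int e^{\ell(t)+\|t\|^2/4}d\Lambda&\le\E_0\E\sup_{t\in M-\mu}\{\ip t{Z+\xi}-\|t\|^2/4\}=2D(\theta_0),\\
\E_0\log\int e^{\ell(t)}d\Lambda&\ge\E G(Z)-\tfrac12\E\|\hat t(Z)\|^2 .
\end{align*}
The last expression is at least $-2.25D(\theta_0)$ by \eqref{eq:ls}. For convex $M$ it is nonnegative by \eqref{eq:cvx}. Subtract and multiply by $4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In this proof and the next, constants may depend on $a$. Note that $L\ge k\ge1$.

\medskip\noindent{\it Step 1: a bound for every $\theta_0$.}
Put $A=a+k/2$ and $H=\|X-p\|^2/2$. Given $(p,X)$, the density of $\omega$ is proportional to $\omega^{A-1}(1-\omega)^{b-1}e^{-H\omega}$. Its normalizing constant is at least
\[
I=\int_0^{1/4}\omega^{A-1}e^{-H\omega}d\omega\ge e^{-H/4}4^{-A}/A .
\]
Splitting the range at $1/2$ and rescaling the first part gives
\[
\int_0^1\omega^{A-1}(1-\omega)^{b-1}e^{-H\omega/2}d\omega\le2^{A+1}I+2e^{-H/4}/b .
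\]
Hence
\begin{equation}\label{eq:wH}
E(e^{\omega H/2}\mid p,X)\le2^{A+1}+2A4^A/b\le e^{CL}.
\end{equation}
By \eqref{eq:cond}, a posterior draw can be written as $\theta=X-\omega(X-p)+\sqrt{1-\omega}\,Z$. Thus $\|\theta-\theta_0\|\le\|\xi\|+\sqrt{2\omega H}+\|Z\|$. Markov's inequality and \eqref{eq:chi} yield
\begin{equation}\label{eq:univ}
\E_0\,\Pi\{\|\theta-\theta_0\|^2>C(L+x)\mid X\}\le3e^{-x}.
\end{equation}

\medskip\noindent{\it Step 2: an event of high probability.}
Write $\rho=\rho(\theta_0)$. Choose $\mu\in M$ such that $\Delta=\theta_0-\mu$ satisfies $\|\Delta\|^2+D(\mu)\le\rho$. Let $\Psi_1(z)=\sup_{t\in M-\mu}\{5\ip tz-\|t\|^2\}\ge0$. Apply \eqref{eq:T} to $T=(M-\mu)/25$ with $\varphi(t/25)=-0.9\|t\|^2/125$. Together with \eqref{eq:off}, this gives
\[
\log\E_0e^{\Psi_1(\xi)/125}\le\tfrac1{125}\E\sup_{t\in M-\mu}\{5\ip tZ-0.9\|t\|^2\}\le\tfrac8{125}D(\mu).
\]
Put $\bar t=\E\hat t(Z)$, so that $\|\bar t\|^2\le4.5\rho$ by \eqref{eq:ls}. The event
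\[
\mathcal A_x=\big\{\Psi_1(\xi)\le8\rho+125x,\quad|\ip{\bar t}\xi|\le\|\bar t\|\sqrt{2x},\quad\|\xi\|^2\le1.1k+12x\big\}
\]
has probability at least $1-4e^{-x}$. Steps 3 and 4 take place on $\mathcal A_x$.

\medskip\noindent{\it Step 3: the posterior given $\omega$ near one.}
Let $\delta=1/(4k)$ and $\omega\ge1-\delta\ge3/4$. Put $t=p-\mu$ and $\ell(t)=\ip t{\xi+\Delta}-\|t\|^2/2$. Given $(\omega,X)$, the law of $p$ is proportional to $e^{\omega\ell(t)}\Lambda(dp)$. The lower bound in Lemma \ref{lem:key} gives
\begin{equation}\label{eq:den}
\log\int e^{\omega\ell}d\Lambda\ge-|\ip{\bar t}{\xi+\Delta}|-\tfrac12\E\|\hat t(Z)\|^2\ge-C(\rho+x).
\end{equation}
From $\ip t\xi\le\{\Psi_1(\xi)+\|t\|^2\}/5$ and $\ip t\Delta\le\|t\|^2/20+5\|\Delta\|^2$, we obtain
\[
\omega\ell(t)\le C(\rho+x)-\tfrac3{16}\|t\|^2 .
\]
Since $0.177+0.01<3/16$, the upper bound in Lemma \ref{lem:key} and \eqref{eq:off} give
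\[
\log\int e^{\omega\ell(t)+\|t\|^2/100}d\Lambda\le C(\rho+x)+0.177\,\E\Psi(Z)\le C(\rho+x).
\]
With \eqref{eq:den}, this shows that $E(e^{\|t\|^2/100}\mid\omega,X)\le e^{C(\rho+x)}$. Also, by \eqref{eq:cond},
\[
\|\theta-\theta_0\|\le\|t\|+\|\Delta\|+\delta\|\xi\|+\sqrt\delta\,\|Z\|.
\]
Markov's inequality and \eqref{eq:chi} now give, uniformly in $\omega\ge1-\delta$,
\begin{equation}\label{eq:spike}
\Pi\{\|\theta-\theta_0\|^2>C(\rho+x)\mid\omega,X\}\le2e^{-x}.
\end{equation}

\medskip\noindent{\it Step 4: the posterior of $\omega$.}
The integral of $\omega^{a-1}(1-\omega)^{b-1}$ is at most $1/(a\delta)$ over $(0,1-\delta)$ and at least $\delta/b$ over $(1-\delta,1)$. So the prior odds of $\{\omega<1-\delta\}$ are at most $16k^2b/a$. Next,
\[
\tfrac12\|X-\mu\|^2\le0.55\|\xi\|^2+5.5\|\Delta\|^2\le0.605k+C(\rho+x).
\]
For $\omega\ge1-\delta$ we have $\omega^{k/2}\ge3/4$, and therefore, by \eqref{eq:den},
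\[
m_\omega(X)=\omega^{k/2}e^{-\omega\|X-\mu\|^2/2}\int e^{\omega\ell}d\Lambda\ge\tfrac34e^{-0.605k-C_1(\rho+x)}
\]
for a constant $C_1$. For all other $\omega$, Lemma \ref{lem:post} gives $m_\omega(X)\le2^{k/2}$. Since $k^22^{k/2}e^{0.605k}\le Ce^{0.96k}\le Ce^{0.96L}$,
\begin{equation}\label{eq:slab}
\Pi(\omega<1-\delta\mid X)\le C\exp\{-L/25+C_1(\rho+x)\}.
\end{equation}

If $(C_1+1)(\rho+x)\le L/25$, then $\rho\le L$ and the right side of \eqref{eq:slab} is at most $Ce^{-x}$. The theorem then follows from \eqref{eq:spike} and Step 2. Otherwise $L+x\le C(\min\{\rho,L\}+x)$, and it follows from \eqref{eq:univ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Let $c=1/\{50(C_1+1)\}$ and $x=cL$. If $\rho\le cL$, then \eqref{eq:slab} gives $E(\omega\mid X)\ge\frac34(1-Ce^{-cL})$ on $\mathcal A_x$. This exceeds $1/2$ unless $L$ is bounded by a constant, in which case the claim holds after enlarging $C$.

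For the second claim, $H\ge d^2(X)/2$ for every $p\in M$. Jensen's inequality and \eqref{eq:wH} give $d^2(X)E(\omega\mid X)\le CL$. By \eqref{eq:chi}, $d(X)\ge d(\theta_0)-\sqrt{14L}$ with probability at least $1-e^{-L}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:D}]
For (i), enlarge $M-\mu$ to $K$ in \eqref{eq:D} and maximize over the length of $t$. For (ii), convexity gives $(M-\mu)/\sqrt8\subset M-\mu$, so $\Psi/8\le2G\le2\ip{\hat t}z$.

For (iii), let $r_i=48\cdot2^i\bar r$, and let $S_i$ be the supremum of $\ip tZ$ over $t\in M-\mu$ with $\|t\|\le r_i$. Then
\[
\Psi(Z)\le6S_0+\sum_{i\ge1}(6S_i-r_i^2/4)_+,\qquad 6\E S_i\le r_i^2/8 .
\]
Since $S_i$ is an $r_i$-Lipschitz function of $Z$, the $i$th summand has mean at most $Cr_ie^{-cr_i^2}$. These means have a bounded sum, and $6\E S_0\le C\bar r^2$.
\end{proof}

\section{Proofs for the monotone cone}

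Consider the face of $M$ with multiplicities $n_1,\dots,n_j$. Its Lebesgue measure is $(n_1\cdots n_j)^{1/2}dy$. Its normal cone consists of the vectors whose partial sums within each block are nonnegative and whose block totals vanish. For almost every vector with total zero, exactly one cyclic shift has nonnegative partial sums. Hence the normal cone occupies the fraction $(n_1\cdots n_j)^{-1}$ of its span, a fact that goes back to Sparre Andersen (1954). Decomposing $\R^k$ into sums of faces and their normal cones gives, for $g,h\ge0$,
\begin{equation}\label{eq:steiner}
\int g(P\theta)h(d(\theta))\,d\theta=\sum_{j=1}^k\Big\{\int_{\R^{k-j}}h(\|u\|)\,du\Big\}\int g\,d\Lambda_j ,
\end{equation}
where the factor in braces is $h(0)$ for $j=k$.

\begin{lemma}\label{lem:gen}
Let $\mu\in M$, let $\psi(y)=\min_i|y-\mu_i|$, and let $\lambda,\gamma>0$. Then
\[
\int e^{-\gamma\|p-\mu\|^2}\Lambda_j(dp)\le\frac{e^{\lambda k}S^j}{j!},\qquad S=\sum_{q\ge1}q^{-1/2}e^{-\lambda q}\int_\R e^{-\gamma q\psi(y)^2}dy .
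\]
\end{lemma}

\begin{proof}
We have $\|p-\mu\|^2\ge\sum_ln_l\psi(y_l)^2$. The right side is symmetric in the pairs $(n_l,y_l)$, so the ordering in \eqref{eq:curv} can be replaced by a factor $1/j!$. Now bound the indicator of $\sum n_l=k$ by $\exp\{\lambda(k-\sum n_l)\}$.
\end{proof}

We will use $\sum_qq^{-1}e^{-\lambda q}\le\log(1+1/\lambda)$ and $\sum_qq^{\alpha-1}e^{-\lambda q}\le\Gamma(\alpha)\lambda^{-\alpha}$ for $0<\alpha<1$.

\begin{proof}[Proof of Proposition \ref{prop:iso}]
The formula for $\Lambda$ is \eqref{eq:steiner} with a Gaussian $h$. For $0<\tau\le1$, Lemma \ref{lem:gen} with $\gamma=1/4$ gives
\[
W(\tau):=\log\sum_j\tau^{-j}\int e^{-\|p-\mu\|^2/4}\Lambda_j(dp)\le\lambda k+S/\tau .
\]
The integral in $S$ is at most $V+2\sqrt{\pi/q}$. Taking $\lambda=1/k+\{V/(k\tau)\}^{2/3}$, we obtain
\begin{equation}\label{eq:W}
W(\tau)\le C\{(V^2k/\tau^2)^{1/3}+\tau^{-1}\log(ek)\}.
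\end{equation}
The same integral is also at most $2m\sqrt{\pi/q}$, and $\lambda=m/k$ gives $W(1)\le Cm\log(ek/m)$. Finally, the lower bound in Lemma \ref{lem:key}, \eqref{eq:cvx} and Proposition \ref{prop:D}(ii) give
\[
W(1)\ge\E G(Z)-\tfrac14\E\|\hat t(Z)\|^2\ge\tfrac12\E G(Z)\ge\tfrac14D(\mu).\qedhere
\]
\end{proof}

From now on $\mu=\theta_0\in M$. Write $v=\theta-\theta_0=t+u$, with $t=P\theta-\theta_0$ and $u=\theta-P\theta$. By convexity, $\|v\|^2\ge\|t\|^2+\|u\|^2$. The likelihood is proportional to $e^{\ell(v)}$, where $\ell(v)=\ip v\xi-\|v\|^2/2$.

\begin{proof}[Proof of Theorem \ref{thm:dist}(i)]
We use one of two truths, each with a parameter $m$. Let $m_0=\lfloor V^{3/4}k^{1/4}/300\rfloor$.
\begin{itemize}
\item {\it Constant case.} If $m_0<\log k$, take $\theta_0=0$ and $m=\log k$.
\item {\it Staircase case.} Otherwise take $m=m_0$. Split $\{1,\dots,k\}$ into $m$ consecutive segments whose lengths $k_i$ differ by at most one. Let $\theta_0$ equal $i\eta$ on the $i$th segment, where $\eta=(m/k)^{1/3}$. Its range is at most $m^{4/3}k^{-1/3}\le V$.
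\end{itemize}
In both cases put $N=m^{2/3}k^{1/3}$, $R=\sqrt N$ and $J=\lceil20N\rceil$. For large $k$ we have $m\le k/300$, $N\ge cN_*$ and $m\le J\le21N\le k/2$. Let $\B(r)$ be the closed ball of radius $r$ about $\theta_0$, and let $\epsilon\in(0,1)$ be a small constant to be chosen. The constants in Steps 1 and 2 do not depend on $\epsilon$.

\medskip\noindent{\it Step 1: curvature measures of balls.} We claim that
\begin{align}
\Lambda_j(\B(\epsilon R))&\le(C\sqrt\epsilon\,mR\,j^{-3/2})^j, &&1\le j\le k,\label{eq:U}\\
\Lambda_J(\B(R))&\ge(c\,mR\,J^{-3/2})^J,\label{eq:Lo}\\
\Lambda_j(\B(\epsilon R))&\le(C\sqrt\epsilon)^j\Lambda_j(\B(R)), &&J\le j\le k.\label{eq:ratio}
\end{align}

In the constant case, symmetrizing \eqref{eq:curv} gives
\[
\Lambda_j(\B(r))=\frac{\kappa_jr^jT_j}{j!},\qquad T_j=\sum_{n_1+\dots+n_j=k}(n_1\cdots n_j)^{-1},
\]
where $\kappa_j$ is the volume of the unit ball in $\R^j$. This proves \eqref{eq:ratio}. Stirling's formula gives $(\kappa_j/j!)^{1/j}\asymp j^{-3/2}$, and $T_j\le(1+\log k)^j$, which proves \eqref{eq:U}. Restricting to $n_1,\dots,n_{J-1}\le k/J$ gives $T_J\ge k^{-1}\{\log(k/J)\}^{J-1}\ge(\frac14\log k)^J$ for large $k$. This proves \eqref{eq:Lo}.

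In the staircase case, apply Lemma \ref{lem:gen} with $\gamma=j/(\epsilon R)^2$ and $\lambda=j/k$. It gives $\Lambda_j(\B(\epsilon R))\le e^{2j}S^j/j!$. With $z_q=\sqrt{\pi/(\gamma q)}$, the integral in $S$ is at most
\[
z_q+m\min(\eta,z_q)\le z_q+m\sqrt{\eta z_q}.
\]
Since $\eta\sqrt k=R$ and $m\ge\log k$,
\[
S\le CRj^{-1/2}\{\epsilon\log(1+k)+m\sqrt\epsilon\}\le C\sqrt\epsilon\,mR\,j^{-1/2},
\]
which proves \eqref{eq:U}.

For a lower bound, let $J\le j\le k$. Write $j=\sum_{i=1}^mj_i$ with parts that differ by at most one, giving the larger parts to the longer segments. Then $1\le j_i\le\min(k_i,2j/m)$ and $k/(2m)\le k_i\le2k/m$. Consider those $p\in M$ that take exactly $j_i$ values on the $i$th segment, all in $(i\eta,(i+1)\eta)$. They lie in $\B(R)$. The $i$th segment can be cut into $j_i$ blocks in $\binom{k_i-1}{j_i-1}\ge(k_i/j_i)^{j_i-1}$ ways. By the arithmetic--geometric mean inequality, each cut has weight at least $(j_i/k_i)^{j_i/2}$ in \eqref{eq:curv}. The ordered values have volume $\eta^{j_i}/j_i!\ge(\eta/j_i)^{j_i}$. Thus
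\[
\Lambda_j(\B(R))\ge\prod_{i=1}^m\frac{j_i}{k_i}\big(\eta k_i^{1/2}j_i^{-3/2}\big)^{j_i}
\ge\Big(\frac m{2k}\Big)^m\Big(\frac{mR}{4j^{3/2}}\Big)^j\ge\Big(\frac{mR}{5j^{3/2}}\Big)^j,
\]
where the last step uses $m\log(2k/m)\le2N\le j/10$. This proves \eqref{eq:Lo} and, together with \eqref{eq:U}, also \eqref{eq:ratio}.

\medskip\noindent{\it Step 2: prior masses.}
Let $\mathcal S=\{\theta:\|t\|\le R,\ \|u\|\le\epsilon R\}\subset\B(2R)$. Put $w_j=\int h(\|u\|)\,du$, the integral being over the ball of radius $\epsilon R$ in $\R^{k-j}$, with $w_k=h(0)$. On $\B(\epsilon R)$ both $\|t\|$ and $\|u\|$ are at most $\epsilon R$. By \eqref{eq:steiner},
\[
\pi_h(\B(\epsilon R))\le\sum_jw_j\Lambda_j(\B(\epsilon R)),\qquad\pi_h(\mathcal S)=\sum_jw_j\Lambda_j(\B(R)).
\]
The second sum is finite because the posterior is proper.

Let $s_i$ be the area of the unit sphere in $\R^i$. Log-convexity of the gamma function gives $s_{i+1}/s_i\le\sqrt{2\pi/(i-1)}\le6/\sqrt k$ for $i\ge k/2$. Put $\zeta=\sqrt k/(6\epsilon R)$. Polar coordinates then show that $w_j\le w_{j+1}/\zeta$ for $j<J$, whatever $h$ is. Hence $w_j\le\zeta^{j-J}w_J$.

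Note that $\zeta mR=N^{3/2}/(6\epsilon)$ and $(N/j)^{3j/2}\le e^N$. For $j<J$, \eqref{eq:U} and \eqref{eq:Lo} therefore give
\[
\zeta^j\Lambda_j(\B(\epsilon R))\le(C/\sqrt\epsilon)^J,\qquad\zeta^J\Lambda_J(\B(R))\ge(c/\epsilon)^J .
\]
It follows that $w_j\Lambda_j(\B(\epsilon R))\le(C\sqrt\epsilon)^Jw_J\Lambda_J(\B(R))$ for $j<J$. Fix $\epsilon$ so that $C\sqrt\epsilon\le1/e$, both here and in \eqref{eq:ratio}. Summing over $j$ yields
\[
\pi_h(\B(\epsilon R))\le Je^{-J}\pi_h(\mathcal S)\le e^{-10N}\pi_h(\mathcal S).
\]

\medskip\noindent{\it Step 3: the posterior.}
We finish with a standard prior mass argument (compare Castillo, 2008). If $\pi_h(\mathcal S)=0$, there is nothing to prove. Otherwise let $\bar v$ be the $\pi_h$-average of $v$ over $\mathcal S$, so that $\|\bar v\|\le2R$. By Jensen's inequality, $\int e^\ell d\pi_h\ge\pi_h(\mathcal S)\exp\{\ip{\bar v}\xi-2N\}$. Consequently,
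\[
\E_0\,\Pi_h(\B(\epsilon R)\mid X)\le\frac{e^{2N}}{\pi_h(\mathcal S)}\int_{\B(\epsilon R)}e^{\|v-\bar v\|^2/2}d\pi_h\le e^{2N+4.5N-10N}\le e^{-N}.
\]
Since $N\ge cN_*$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}(ii)]
Since $N_*\le2k$, we have $\tau^2\le1/2$. Normalize the prior as $\pi_\tau(d\theta)=(2\pi\tau^2)^{-k/2}e^{-d^2(\theta)/(2\tau^2)}d\theta$. Its density is at least that of $\Gauss(\theta_0,\tau^2\I_k)$, so Jensen's inequality gives $\int e^\ell d\pi_\tau\ge e^{-k\tau^2/2}$. By \eqref{eq:off},
\[
\ell(v)+\|v\|^2/20\le\ip u\xi+0.177\,\Psi(\xi)-\|t\|^2/4 .
\]
Applying Jensen's inequality, first under the posterior and then under $P_0$, we obtain
\[
\tfrac1{20}\E_0\int\|v\|^2\,\Pi_h(d\theta\mid X)\le\tfrac12k\tau^2+2D(\theta_0)+\log\int e^{\|u\|^2/2-\|t\|^2/4}d\pi_\tau .
\]
By \eqref{eq:steiner}, the last integral equals
\[
\sum_j(2\pi\tau^2)^{-j/2}(1-\tau^2)^{-(k-j)/2}\int e^{-\|p-\theta_0\|^2/4}\Lambda_j(dp)\le e^{k\tau^2+W(\tau)}.
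\]
We also have $D(\theta_0)\le4W(1)\le4W(\tau)$. By \eqref{eq:W}, the expected posterior squared error is thus at most
\[
C\{k\tau^2+(V^2k/\tau^2)^{1/3}+\tau^{-1}\log(ek)\}.
\]
Each term is $O(N_*)$, because $V^2k^2\le N_*^4$ and $\sqrt k\log k\le N_*^{3/2}$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. {\it Inf. Inference} 3.
\item Barron, A., Rissanen, J. and Yu, B. (1998). The minimum description length principle in coding and modeling. {\it IEEE Trans. Inform. Theory} 44.
\item Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. {\it Ann. Statist.} 46.
\item Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. {\it J. Funct. Anal.} 163.
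\item Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. {\it Biometrika} 97.
\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. {\it Electron. J. Stat.} 2.
\item Chakraborty, M. and Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. {\it Electron. J. Stat.} 15.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. {\it Ann. Statist.} 42.
\item Duan, L. L., Cho, S. and Yin, M. (2026). Relaxation of projected prior with continuous gap shrinkage. arXiv:2605.14936.
\item Duan, L. L., Young, A. L., Nishimura, A. and Dunson, D. B. (2020). Bayesian constraint relaxation. {\it Biometrika} 107.
\item Duda, J. C. and Wheeler, M. (2024). Bayesian non-linear subspace shrinkage using horseshoe priors. Preprint.
\item Everink, J. M., Dong, Y. and Andersen, M. S. (2022). Bayesian inference with projected densities. arXiv:2209.12481.
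\item Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. {\it Ann. Statist.} 48.
\item Gao, F. and Vitale, R. A. (2001). Intrinsic volumes of the Brownian motion body. {\it Discrete Comput. Geom.} 26.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} 28.
\item Han, Q. (2021). Oracle posterior contraction rates under hierarchical priors. {\it Electron. J. Stat.} 15. arXiv:1704.07513.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} 28.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\it Proc. COLT}.
\item Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. {\it Biometrika} 101.
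\item McMullen, P. (1991). Inequalities between intrinsic volumes. {\it Monatsh. Math.} 111.
\item Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. {\it Ann. Statist.} 28.
\item Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\item Presman, R. and Xu, J. (2023). Distance-to-set priors and constrained Bayesian inference. {\it Proc. AISTATS}. arXiv:2210.12258.
\item Shin, M., Bhattacharya, A. and Johnson, V. E. (2020). Functional horseshoe priors for subspace shrinkage. {\it J. Amer. Statist. Assoc.} 115. arXiv:1606.05021.
\item Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. {\it Math. Scand.} 2.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.} 6.
\item Tsirelson, B. S. (1985). A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II. {\it Theory Probab. Appl.} 30.
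\item Vitale, R. A. (1996). The Wills functional and Gaussian processes. {\it Ann. Probab.} 24.
\item Wiemann, P. and Kneib, T. (2021). Adaptive shrinkage of smooth functional effects towards a predefined functional subspace. arXiv:2101.05630.
\item Xu, M., Zhou, H., Hu, Y. and Duan, L. L. (2024). Bayesian inference using the proximal mapping: uncertainty quantification under varying dimensionality. {\it J. Amer. Statist. Assoc.} 119.
\item Zhang, C.-H. (2002). Risk bounds in isotonic regression. {\it Ann. Statist.} 30.
\item Zhou, S., Ray, P., Pati, D. and Bhattacharya, A. (2024). A mass-shifting phenomenon of truncated multivariate normal priors. {\it J. Amer. Statist. Assoc.} 119.
\end{list}}

\end{document}
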